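# A Short Proof of the Existence of an Optimal Control for a Fluid-Cable Interaction Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murea and Maday described a clamped cable in a steady three-dimensional Stokes flow by an optimal control problem, the control being the contact force. They proved that an optimal control exists in every non-empty compact set of square integrable forces.

We give a short proof of this theorem under the same hypotheses. The state is expressed by a formula which is continuous in the control, so the cost attains its minimum.

The formula requires an inf-sup estimate for the pressure. We prove it by calculus on smooth functions, using three contractions of space which fix the ends of the cable. No theorem on the divergence equation or on the Stokes system is invoked.

**AMS Mathematics Subject Classification.** 49J20, 74F10, 76D07

**Key words.** fluid-structure interaction, optimal control, exterior Stokes problem, inf-sup condition, Schur complement

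## 1 Introduction

In the model of Murea and Maday [8], a force on the lateral surface of a cable both bends the cable and drives the surrounding fluid. One seeks the admissible force which comes closest to satisfying the no-slip condition. The problem is nonlinear because the fluid domain depends on the force.

The existence proof in [8] has two parts. First, the Stokes system is solved around the deformed cable, using the surjectivity of the divergence in exterior Lipschitz domains, and the solution is transported to a fixed domain. Then the states of a minimizing sequence are bounded and their weak limits are identified term by term.

We replace the first part by an elementary construction (Lemma 1). It uses the fact that test velocities have to vanish only on the two ends of the cable, which do not move. A single construction in $\mathbb R^3$ therefore serves for all displacements. We replace the second part by the continuity of operator inversion (Proposition 2), which is a standard device.

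The result, Theorem 1 below, is [8, Theorem 1]. Related work is discussed after its proof.

## 2 Notations

Let $L>0$, and let the cross section $S\subset\mathbb R^2$ be a bounded, connected, open Lipschitz set containing the origin. We write $x=(x_1,y)$ with $y=(x_2,x_3)$. The reference fluid domain, the contact surface and the ends of the cable are
$$
\Omega=\mathbb R^3\setminus\big([0,L]\times\overline S\big),\qquad
\Gamma=\,]0,L[\,\times\partial S,\qquad
\Sigma=\{0,L\}\times\overline S .
$$

A displacement is a pair $u=(u_2,u_3)$ in $U=H_0^2(]0,L[)^2$. Extended by zero, it is of class $C^1$ on $\mathbb R$, and
$$
\|u'\|_\infty\le\sqrt L\,\|u''\|_{L^2}. \tag{2.1}
$$
The map
$$
T_u(x_1,y)=(x_1,\,y+u(x_1))
$$
is a $C^1$ diffeomorphism of $\mathbb R^3$ which preserves volume and fixes each point of $\Sigma$. The fluid occupies $T_u(\Omega)$.

The spaces of controls, pressures and velocities are $\Lambda=L^2(\Gamma)^3$, $Q=L^2(\Omega)$ and
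$$
W=\big\{w:\ (1+|x|^2)^{-1/2}w\in L^2(\Omega)^3,\ \ \nabla w\in L^2(\Omega)^{3\times3},\ \ w=0\text{ on }\Sigma\big\}.
$$
As in [8], the formulation rests on two standard facts [4, vol. 6, chap. XI B, Theorems 1 and 2]: $W$ is a Hilbert space for the scalar product $\int_\Omega\nabla v:\nabla w\,dx$, and the trace $\gamma:W\to\Lambda$ is bounded.

A star on an operator denotes its Hilbert adjoint. We omit the hats which mark the reference configuration in [8].

## 3 Variational equations of the cable

Fix $D_2>0$ and $f_2,f_3\in H^{-2}(]0,L[)$. Given $\lambda\in\Lambda$, the displacement $u\in U$ must satisfy
$$
D_2\int_0^L u_i''\psi''\,dx_1=-\int_\Gamma\lambda_i(x)\,\psi(x_1)\,d\sigma+\langle f_i,\psi\rangle,
\qquad\forall\psi\in H_0^2(]0,L[),\ i=2,3. \tag{3.1}
$$

**Proposition 1** *For every $\lambda\in\Lambda$, problem (3.1) has exactly one solution $u\in U$, and $u$ depends continuously on $\lambda$.*

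*Proof.* The left side is a scalar product defining the topology of $H_0^2(]0,L[)$. The integral over $\Gamma$ is bounded in absolute value by $|\partial S|^{1/2}\|\lambda\|_\Lambda\|\psi\|_{L^2}$. Both assertions follow from the Riesz representation theorem. □

## 4 The divergence of fields vanishing at the ends of the cable

In this section, $\|\cdot\|$ is the $L^2$ norm on $\mathbb R^3$.

**Lemma 1** *There is a constant $C$, depending only on $S$ and $L$, with the following property. For every $q\in L^2(\mathbb R^3)$ with $\|q\|=1$, there is $w\in C_c^\infty(\mathbb R^3)^3$ such that*
$$
w=0\text{ on }\Sigma,\qquad \|q-\operatorname{div}w\|\le\tfrac12,\qquad\|\nabla w\|\le C .
$$

*Proof.* We first ignore the condition on $\Sigma$, then subtract a field with the same values on $\Sigma$ and a small divergence.

I) The functions $\Delta\psi$, with $\psi\in C_c^\infty(\mathbb R^3)$, are dense in $L^2(\mathbb R^3)$. Indeed, if $f$ is orthogonal to all of them, its Fourier transform satisfies $|\xi|^2\widehat f=0$, so $f=0$. Choose $\psi$ with $\|q-\Delta\psi\|\le\frac14$ and set $z=\nabla\psi$. Two integrations by parts give $\|\nabla z\|=\|\Delta\psi\|$. Hence
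$$
\|q-\operatorname{div}z\|\le\tfrac14,\qquad\|\nabla z\|\le2. \tag{4.1}
$$

II) Fix three non-collinear points $\eta_1,\eta_2,\eta_3\in\mathbb R^2$ with $L|\eta_j|>\operatorname{diam}S$. The vectors $d_j=(1,\eta_j)$ form a basis of $\mathbb R^3$.

The compact sets $\overline S$ and $\overline S-L\eta_j$ are disjoint. Fix $g_j\in C_c^\infty(\mathbb R^2)$ equal to $0$ on the first and to $L$ on the second. Then the function
$$
h_j(x_1,y)=x_1-g_j(y-x_1\eta_j)
$$
vanishes on $\Sigma$, has a bounded gradient, and satisfies $h_j(x+td_j)=h_j(x)+t$. For $0<\varepsilon<1$, set
$$
\Phi_j(x)=x-(1-\varepsilon)\,h_j(x)\,d_j .
$$
On each line parallel to $d_j$, this map is the contraction of ratio $\varepsilon$ towards the zero of $h_j$. Its Jacobian matrix $D\Phi_j=I-(1-\varepsilon)\,d_j\otimes\nabla h_j$ is bounded, has determinant $\varepsilon$, and sends $d_j$ to $\varepsilon d_j$.

Thus $\Phi_j$ is a smooth diffeomorphism of $\mathbb R^3$ fixing each point of $\Sigma$. With $\partial_{d_j}=d_j\cdot\nabla$, the chain rule and a change of variables give
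$$
\|\partial_{d_j}(\phi\circ\Phi_j)\|
=\varepsilon\,\|(\partial_{d_j}\phi)\circ\Phi_j\|
=\sqrt\varepsilon\,\|\partial_{d_j}\phi\|,
\qquad\forall\phi\in C_c^\infty(\mathbb R^3). \tag{4.2}
$$

III) Write $z=\sum_j\phi_jd_j$. By (4.1), we have $\sum_j|d_j|\,\|\nabla\phi_j\|\le C_0$, where $C_0\ge1$ depends only on the basis. Take $\varepsilon=(4C_0)^{-2}$ and
$$
w=\sum_{j=1}^3(\phi_j-\phi_j\circ\Phi_j)\,d_j .
$$
This field is smooth, has compact support and vanishes on $\Sigma$. Since $\operatorname{div}(\phi\,d_j)=\partial_{d_j}\phi$, relations (4.1) and (4.2) yield
$$
\|q-\operatorname{div}w\|\le\tfrac14+\sqrt\varepsilon\sum_j\|\partial_{d_j}\phi_j\|\le\tfrac14+\sqrt\varepsilon\,C_0=\tfrac12 .
$$
The same change of variables gives $\|\nabla w\|\le C_0\big(1+\varepsilon^{-1/2}\max_j\|D\Phi_j\|_\infty\big)$, and this bound does not depend on $q$. □

## 5 Solution of the fluid equations in the fixed exterior domain

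For $u\in U$, define a bounded operator $G_u:W\to L^2(\Omega)^{3\times3}$ by its three columns:
$$
G_uw=\big(\partial_1w-u_2'\,\partial_2w-u_3'\,\partial_3w,\ \ \partial_2w,\ \ \partial_3w\big).
$$
It is the physical gradient written in reference coordinates, since the chain rule gives
$$
G_u(\widetilde w\circ T_u)=(\nabla\widetilde w)\circ T_u. \tag{5.1}
$$
Given $u\in U$ and $\lambda\in\Lambda$, the fluid equations for $(v,p)\in W\times Q$ are
$$
\begin{cases}
\displaystyle\int_\Omega G_uv:G_uw\,dx-\int_\Omega p\,\operatorname{tr}(G_uw)\,dx=\int_\Gamma\lambda\cdot w\,d\sigma,&\forall w\in W,\\[3mm]
\displaystyle\int_\Omega q\,\operatorname{tr}(G_uv)\,dx=0,&\forall q\in Q.
\end{cases} \tag{5.2}
$$

*Remark.* This is system (5.9) of [8]. The indices in the last two terms of formula (5.8) there are transposed by a misprint. The transformed divergence is $\operatorname{tr}(G_uw)=\operatorname{div}w-u_2'\partial_2w_1-u_3'\partial_3w_1$, as in the proof of [8, Lemma 4].

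**Proposition 2** *For every $(u,\lambda)\in U\times\Lambda$, problem (5.2) has exactly one solution $(v,p)\in W\times Q$, and $(v,p)$ depends continuously on $(u,\lambda)$.*

*Proof.* Set $A_u=G_u^*G_u:W\to W$ and $B_u=-\operatorname{tr}G_u:W\to Q$. Then (5.2) reads
$$
A_uv+B_u^*p=\gamma^*\lambda,\qquad B_uv=0. \tag{5.3}
$$

I) From the definition of $G_u$ we have $|\nabla w|\le(1+\|u'\|_\infty)\,|G_uw|$ pointwise. So $A_u$ is coercive, and it has a bounded inverse by the Lax-Milgram theorem.

II) We show that $M_u=B_uA_u^{-1}B_u^*$ is coercive on $Q$. Let $q\in Q$ have norm one, and extend it by zero to $\mathbb R^3$. The function $\widetilde q=q\circ T_u^{-1}$ also has norm one. Let $\widetilde w$ be the field which Lemma 1 provides for $\widetilde q$.

The field $\widetilde w\circ T_u$ is $C^1$, has compact support and vanishes on $\Sigma$, so its restriction $w$ to $\Omega$ belongs to $W$. By (5.1) and the preservation of volume,
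$$
\|G_uw\|_{L^2}\le C,\qquad -(B_uw,q)=\int_{\mathbb R^3}\widetilde q\,\operatorname{div}\widetilde w\,dx\ge\tfrac12 .
$$
With $z=A_u^{-1}B_u^*q$, it follows that
$$
\tfrac12\le|(w,B_u^*q)|=|(G_uw,G_uz)|\le C\,\|G_uz\|_{L^2}.
$$
Therefore $(M_uq,q)=(z,A_uz)=\|G_uz\|_{L^2}^2\ge(2C)^{-2}$, and $M_u$ also has a bounded inverse.

III) Eliminating $v$ shows that (5.3) is equivalent to
$$
p=M_u^{-1}B_uA_u^{-1}\gamma^*\lambda,\qquad v=A_u^{-1}(\gamma^*\lambda-B_u^*p). \tag{5.4}
$$
This proves existence and uniqueness. In operator norm we have $\|G_u-G_{\bar u}\|\le\|u'-\bar u'\|_\infty$, so $u\mapsto G_u$ is continuous by (2.1). Adjoints, products and inverses of invertible operators are continuous in operator norm. Hence (5.4) is continuous in $(u,\lambda)$. □

## 6 Existence of an optimal control

Given a set $K\subset\Lambda$ of admissible forces, the problem $\mathcal P$ of [8] is
$$
\inf\ \tfrac12\|\gamma v\|_\Lambda^2
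$$
over all $(\lambda,u,v,p)\in K\times U\times W\times Q$ satisfying (3.1) and (5.2).

**Theorem 1** *Let $f_2,f_3\in H^{-2}(]0,L[)$, and let $K$ be a non-empty compact subset of $L^2(\Gamma)^3$. Then $\mathcal P$ has an optimal solution $(\lambda^*,u^*,v^*,p^*)$.*

*Proof.* By Propositions 1 and 2, each $\lambda\in K$ determines exactly one state $(u,v,p)$, which depends continuously on $\lambda$. Since $\gamma$ is bounded, the cost is a continuous function of $\lambda$. It attains its minimum on the compact set $K$. □

The corresponding displacement of the cable is $(0,u_2^*,u_3^*)$. By (5.1), the velocity and the pressure in the physical domain $T_{u^*}(\Omega)$ are $v^*\circ T_{u^*}^{-1}$ and $p^*\circ T_{u^*}^{-1}$.

*Remark.* The model, the map $T_u$ and Theorem 1 are due to Murea and Maday [8], who also use the Lipschitz dependence of the coefficients on $u$. Eliminating the velocity through the Schur complement $M_u$ is classical in the theory of saddle point problems, for which see [3]. It is also standard to obtain regular dependence on parameters from the invertibility of an operator on a fixed domain. Mikuš and Muha [7] do so for a planar fluid-beam system with small data, quoting the inf-sup theorem for bounded Lipschitz domains.

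*Remark.* The inf-sup condition in exterior Lipschitz domains was established by Girault and Sequeira [6]. For the theory in bounded domains, see Nečas [9], Bogovskii [1] and the historical account in [5]. Lemma 1 replaces this theory for the present problem only, since it imposes no condition on $\Gamma$.

Its ingredients have precedents. Correcting boundary values by rescaled copies of a function is the principle of the classical reflection method in a half-space. Approximate solutions and anisotropic rescaling occur in the treatment of the divergence equation by Bourgain and Brezis [2]. We have not found in the literature the construction used here, in which each component in an oblique basis is rescaled along its own direction.

*Remark.* Theorem 1 remains true when $K$ is non-empty and only weakly compact, for example a closed ball. Indeed, (5.4) is a continuous function of $(u',\gamma^*\lambda)$ for the norm of $L^\infty\times W$. The linear map $u\mapsto u'$ from $U$ to $L^\infty$ is compact. The trace $\gamma$ on the bounded surface $\Gamma$ is compact, and hence so is $\gamma^*$. Since $\lambda\mapsto u$ is affine and continuous, weakly convergent controls give strongly convergent pairs $(v,p)$. The cost is thus sequentially weakly continuous and attains its minimum on $K$.

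## Conclusions

For a non-empty compact set of forces, the existence of an optimal control follows from formula (5.4) and the Weierstrass theorem. The pressure estimate behind that formula comes from the scaling identity (4.2), with a constant independent of the displacement.

The proof needs no Stokes theory on the deformed domain, no change of variables on the contact surface, and no passage to weak limits.

## References

[1] M.E. Bogovskii - *Solution of the first boundary value problem for the equation of continuity of an incompressible medium*, Soviet Math. Dokl., 20 (1979), pp. 1094-1098

[2] J. Bourgain & H. Brezis - *On the equation div Y = f and application to control of phases*, J. Amer. Math. Soc., 16 (2003), pp. 393-426

[3] F. Brezzi - *On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers*, RAIRO, 8 (1974), pp. 129-151

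[4] R. Dautray & J.L. Lions - *Analyse mathématique et calcul numérique pour les sciences et les techniques*, vol. 6, Masson, 1988

[5] F. Gazzola, H.-C. Grunau & G. Sperone - *A unified approach to the divergence equation and related functional inequalities*, arXiv:2608.25861, 2026

[6] V. Girault & A. Sequeira - *A well-posed problem for the exterior Stokes equations in two and three dimensions*, Arch. Rational Mech. Anal., 114 (1991), pp. 313-333

[7] I. Mikuš & B. Muha - *Analyticity of the data-to-solution map for a stationary Navier-Stokes fluid-structure interaction problem*, arXiv:2608.23314, 2026

[8] C.M. Murea & Y. Maday - *Existence of an optimal control for a nonlinear fluid-cable interaction problem*, Rapport de recherche CEMRACS 96, Interaction Fluide Structure, C.I.R.M., Luminy, 1996

[9] J. Nečas - *Les méthodes directes en théorie des équations elliptiques*, Masson, 1967
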